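# Minimizing Cycles When Aggregating Random Rankings of Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki recently extended social ranking theory to profiles of coalitional rankings and proved an Arrow-type impossibility for extensions of Lex-cel. We determine how often cycles must occur. The rankings are independent and uniformly random, their number tends to infinity, and the feasible coalitions are all subsets of $m$ individuals with prescribed sizes. We consider nontrivial solutions satisfying neutrality, union consistency and independence of nondiscriminating sets. Among them, the probability that a triple is cyclic is minimized by a weighted count of pairwise wins between coalitions. For teams of a single size $k<m/2$, we find the weights and the minimum exactly. As $m$ grows with $k$ fixed, the best probability of having no cycle at all tends to $0$ for $k\le3$, to $e^{-\sqrt3/(4\pi)}\approx0.871$ for $k=4$, and to $1$ for $k\ge5$. For extensions of Lex-cel it tends to $0$ for every $k$. We also find the exact minimum for a triple, counting ties as failures, when union consistency is replaced by criterion-wise coalitional anonymity. The main tool is an identity that expresses the first-order Hoeffding components of any rank statistic through its second-order components.

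## 1 Introduction

Researchers and athletes are often assessed through the performance of their teams, and several criteria may rank those teams differently. Suzuki [1] formalized the task of turning such a profile into a ranking of individuals. His Theorem 6 shows that an extension of the lexicographic excellence solution (Lex-cel) must produce cycles if it satisfies union consistency (UCON) and independence of nondiscriminating sets (INDS). He relates this to Arrow's theorem and asks what changes if Lex-cel is replaced by ceteris paribus (CP) majority.

An impossibility theorem does not say whether cycles are common, or which rule avoids them best. The following example shows that the choice of rule matters a great deal.

**Example 1.** Five players form ten doubles teams, which many criteria rank independently and uniformly at random. To compare $x$ and $y$, INDS lets us use the order of the six teams containing exactly one of them. Three given players form a cycle with the following limiting probabilities.

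- If we take the majority of the Lex-cel verdicts, or count CP wins, the probability is $8.77\%$.
- If we count all wins of $x$'s teams over $y$'s teams, it is $2.16\%$.
- If a win over a disjoint team counts about $3.44$ times as much as a win over an overlapping team, it is $1.63\%$.

No nontrivial neutral solution satisfying UCON and INDS does better than the last one.

Our contribution has two parts. Both concern many uniformly random rankings of all coalitions with prescribed sizes.

First, we optimize over all nontrivial neutral solutions satisfying UCON and INDS. Such a solution may use any feature of the order of the discriminating coalitions, but its limiting behavior depends on a single number (Theorem 1). That number is minimized by a weighted count of pairwise wins (Theorem 2), whose weights we determine for teams of size $k<m/2$ (Theorem 3). This yields a threshold: in a large population, cycles can be avoided with probability tending to one exactly when the fixed team size is at least five (Theorem 4).

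Second, we examine the roles of Lex-cel and of UCON. If coalitions contain at most a third of the individuals, every extension of Lex-cel in this class has cycle probability at least an absolute positive constant (Theorem 5). If UCON is replaced by criterion-wise coalitional anonymity, the unweighted count of wins minimizes the probability of a cycle or a tie in a triple (Theorem 6). When all coalitions are feasible, that minimum has order $2^{-m}$.

**Related literature.** Social ranking was developed in [2], Lex-cel in [3], and CP majority in [4]. Borda-type solutions and their connection with the Banzhaf value are studied in [5]. The closest axiomatic work is [1], whose model we use.

The closest probabilistic work concerns rankings of single alternatives. Guilbaud [6] found the value $8.77\%$ for majority rule. Kalai [7] expressed the probability of a cycle through noise stability. Mossel, O'Donnell and Oleszkiewicz [8] proved that majority is asymptotically optimal among symmetric neutral independent rules. The singleton case of Theorem 6 is their result for anonymous rules, and our proof of Theorem 6 uses their theorem. Theorems 1–5 do not use it.

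The unweighted count of wins is the Mann–Whitney statistic [9], summed over criteria in the manner of van Elteren's stratified test. It also decides which of two dice wins. Unconditioned random dice with many faces are known to be transitive with high probability (see [10] and the Polymath work cited there), and Proposition 1 adapts that argument. What is new here is the sharp bound over all admissible rules, the optimal weights, and the resulting threshold.

**Roadmap of the paper.** Section 2 sets up the model. Section 3 finds the optimal solutions. Section 4 treats Lex-cel, UCON and the probabilistic assumptions, and Section 5 concludes. The theorems are proved in Appendix A.

## 2 Model

### 2.1 Basic model

Let $X$ be a countably infinite set of individuals. A *coalition* is a finite subset of $X$. A *power relation* $\succsim$ is a weak order on a finite family $\mathcal D$ of coalitions, called its *domain*. A *profile* $\rho$ is a finite multiset of power relations, one for each criterion. A *social ranking solution* (SRS) assigns to each profile a reflexive and complete relation $R_\rho$ on $X$, with strict part $P_\rho$.

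For distinct $x,y$, put
$$A_{xy}=\{S\in\mathcal D: x\in S,\ y\notin S\},\qquad \mathcal D_{xy}=A_{xy}\cup A_{yx}.$$
Let $s(S,T)$ be $1$, $0$ or $-1$ according as $S\succ T$, $S\sim T$ or $T\succ S$. The restriction of $R_\rho$ to $\{x,y\}$ is the *verdict* on $x,y$.

### 2.2 Axioms

The first four axioms are from [1].

- **Neutrality (NT).** Permuting the individuals in a profile permutes the output accordingly.
- **Union consistency (UCON).** If $xR_\rho y$ and $xR_{\rho'}y$, then $xR_{\rho+\rho'}y$. The conclusion is strict if either premise is strict.
- **Independence of nondiscriminating sets (INDS).** The verdict on $x,y$ is unchanged when a power relation is replaced by one with the same domain and the same restriction to $\mathcal D_{xy}$.
- **Lex-cel extension (LE).** On a single power relation, $R$ agrees with Lex-cel. We need this only for linear orders, where it says that $x$ beats $y$ exactly when the best member of $\mathcal D_{xy}$ contains $x$.
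- **Separate coalitional anonymity (SCA).** The verdict on $x,y$ is unchanged when the coalitions of one power relation are permuted in a way that preserves their intersections with $\{x,y\}$.

The weak coalitional anonymity of [1] applies one permutation to all criteria, whereas SCA treats each criterion separately. Majority Lex-cel and Pareto-extension Lex-cel both satisfy SCA.

### 2.3 Random profiles and margins

Fix $M\subset X$ with $|M|=m\ge3$. A *symmetric domain* consists of all subsets of $M$ whose sizes lie in a given set, which must include a size strictly between $0$ and $m$. It is *complement-free* if no two nonempty members partition $M$. The domain of *teams of size $k$* consists of all $k$-subsets of $M$.

For a symmetric domain and distinct $x,y,z\in M$, let $a$ count the members of $A_{xy}$ that omit $z$, and let $b$ count those that contain $z$. Put $K=a+b=|A_{xy}|$.

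The random profile $\rho_n$ consists of $n$ independent, uniformly random linear orders on $\mathcal D$. An SRS is *null on $\mathcal D$* if it ties all of $M$ at every profile of linear orders on $\mathcal D$. It is *admissible on $\mathcal D$* if it satisfies NT, UCON and INDS and is not null on $\mathcal D$.

**Definition 1.** A *margin* on a symmetric domain is a family $\varphi=(\varphi_{xy})$ of real functions of a linear order on $\mathcal D$, indexed by distinct $x,y\in M$, such that:

1. $\varphi_{yx}=-\varphi_{xy}$;
2. $\varphi_{\sigma(x)\sigma(y)}(\succsim^\sigma)=\varphi_{xy}(\succsim)$ for every permutation $\sigma$ of $M$, where $\succsim^\sigma$ is the relabeled order;
3. $\varphi_{xy}$ depends only on the order of $\mathcal D_{xy}$.

It is a *duel margin* if $\varphi_{xy}$ is a linear combination of the functions $s(S,T)$ with $S,T\in\mathcal D_{xy}$.

Every nonzero margin induces an admissible SRS by
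$$xR_\rho y\iff\sum_{\succsim\in\rho}\varphi_{xy}(\succsim)\ge0.$$
Here we extend $\varphi$ to weak orders by averaging over linear refinements, to relabeled copies of $\mathcal D$ by relabeling, and by zero in all other cases.

The *rank-sum margin* is
$$W_{xy}=\sum_{S\in A_{xy}}\sum_{T\in A_{yx}}s(S,T).$$
It makes sense on every domain. The *rank-sum rule* compares $x$ and $y$ by the sign of $\sum_{\succsim\in\rho}W_{xy}/|\mathcal D_{xy}|$, with $0/0=0$. It satisfies NT, UCON, INDS and SCA.

**Definition 2.** The *cycle index* of a nonzero margin is
$$\theta(\varphi)=\frac{\mathbb E(\varphi_{xy}+\varphi_{yz}+\varphi_{zx})^2}{3\,\mathbb E\varphi_{xy}^2},$$
where the expectation is over one uniformly random order. We also put
$$G(\theta)=\frac14-\frac3{2\pi}\arcsin\frac{1-\theta}2 .$$

The function $G$ is strictly increasing on $[0,1]$, and $G(\theta)\sim\sqrt3\,\theta/(2\pi)$ as $\theta\to0$. Guilbaud's value is $G(1/3)$.

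## 3 Solutions that minimize cycles

Our first theorem reduces the problem to the cycle index.

**Theorem 1.** *Let $R$ be admissible on a symmetric domain $\mathcal D$. There is a nonzero margin $\varphi$, unique up to a positive factor, such that $\sum_{\succsim\in\rho}\varphi_{xy}(\succsim)>0$ implies $xP_\rho y$ for all profiles of linear orders on $\mathcal D$. Its index $\theta$ lies in $[0,1]$.*

*As $n\to\infty$, the restriction of $R_{\rho_n}$ to $M$ converges in distribution to the tournament in which $x$ beats $y$ when*
$$\sqrt{\tfrac{1-\theta}2}\,(\xi_x-\xi_y)+\sqrt\theta\,\eta_{xy}>0.\tag{1}$$
*Here the $\xi_x$ and the $\eta_{xy}=-\eta_{yx}$, one for each unordered pair, are independent standard normal variables. Each triple is cyclic with limiting probability $G(\theta)$.*

Write $\theta(R)$ for this index, and $\theta^*(\mathcal D)$ for its infimum over admissible solutions. A margin assigns values to $(2K)!$ orders. The next theorem shows that pairwise comparisons suffice for the optimum.

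**Theorem 2.** *On every symmetric domain, $\theta^*(\mathcal D)$ is attained by a duel margin. It is positive if and only if $\mathcal D$ is complement-free. In that case, every minimizing margin is a duel margin.*

For teams of equal size, the optimum is explicit.

**Theorem 3.** *Let $\mathcal D$ consist of the teams of size $k$, where $1\le k<m/2$, so that $K=\binom{m-2}{k-1}$. Let $t$ be the unique solution in $(0,m-2k)$ of*
$$\sum_{j=0}^{k-1}\binom{k-1}{j}\binom{m-k-1}{k-1-j}\frac{t}{m-2k+2j-t}=\frac12.\tag{2}$$
*Then $\theta^*(\mathcal D)=t/(m-2)$, and the minimizing margins are exactly the nonzero multiples of*
$$\varphi_{xy}=\sum_{S\in A_{xy}}\sum_{T\in A_{yx}}\frac{s(S,T)}{m-2k+2|S\cap T|-t}.$$
*Moreover,*
$$\frac{m-2k}{m-2}\cdot\frac1{2K+1}\le\theta^*(\mathcal D)\le\frac1{2K+1}.\tag{3}$$

These weights are positive and decrease with the overlap of the two teams. CP comparisons have the largest possible overlap, so they receive the smallest weight.

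We now pass from one triple to the whole ranking. On teams of size $k$, define
$$p(m,k)=\sup_{R\text{ admissible}}\ \lim_{n\to\infty}\Pr(P_{\rho_n}\text{ has no cycle in }M).$$

**Theorem 4.** *For fixed $k\ge1$,*
$$\lim_{m\to\infty}p(m,k)=\begin{cases}0&\text{if }k\le3,\\ e^{-\sqrt3/(4\pi)}&\text{if }k=4,\\ 1&\text{if }k\ge5.\end{cases}$$
*The rank-sum rule attains these limits.*

Ties have vanishing probability by Theorem 1. Hence $p(m,k)$ is also the best limiting probability of a strict linear ranking of all $m$ individuals.

## 4 The roles of Lex-cel and union consistency

### 4.1 Extensions of Lex-cel

By (3), the optimal cycle probability vanishes as the number of teams per individual grows. Extensions of Lex-cel cannot share this improvement, however they weight the criteria.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $R$ satisfy NT, UCON, INDS and LE, and let $\mathcal D$ be a symmetric domain. If every member of $\mathcal D$ has size at most $m/3$, or if $R$ satisfies SCA, then $\theta(R)\ge c$. In either case, the limiting probability of having no cycle in $M$ is at most $(1-G(c))^{\lfloor m/3\rfloor}$.*

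### 4.2 Dropping union consistency

Without UCON, a solution can avoid cycles by declaring ties very often, as Pareto-extension Lex-cel does. We therefore count ties as failures too.

**Theorem 6.** *Let $\mathcal D$ be a symmetric domain, and let $R$ satisfy NT, INDS and SCA. For distinct $x,y,z\in M$,*
$$\liminf_{n\to\infty}\Pr(R_{\rho_n}\text{ has a cycle or a tie on }\{x,y,z\})\ \ge\ G\!\left(\frac{a^2+b^2}{K^2(2K+1)}\right).$$
*For the rank-sum rule, the probability converges to this bound.*

If $\mathcal D=2^M$, then $a=b=2^{m-3}$ and the bound is $G(1/(2^m+2))$. For ten individuals this is about $0.027\%$.

### 4.3 Discussion

**CP majority.** The margin of majority Lex-cel is the Lex-cel verdict, coded as $\pm1$. Its sum around a triple is $\pm1$, so its index is $1/3$. The CP margin $\sum_S s(S\cup\{x\},S\cup\{y\})$, with $S$ ranging over the subsets of $M\setminus\{x,y\}$ that give feasible coalitions, also has index $1/3$ by formula (6) below.

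This gives a quantitative answer to the question in [1]. On every symmetric domain, replacing Lex-cel verdicts by CP wins leaves the limiting distribution of the social ranking unchanged.

**Few criteria and other domains.** The positive part of Theorem 4 does not need many criteria or full symmetry.

**Proposition 1.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $n\ge1$ criteria have arbitrary domains. Suppose that in each domain all members of $M$ appear equally often, and that $|A_{xy}|\ge K\ge1$ for all distinct $x,y\in M$. For independent, uniformly random linear orders, the rank-sum rule is transitive on $M$ with probability at least $1-C_\varepsilon m^3K^{-1+\varepsilon}$.*

For teams with $5\le k\le m/2$, this bound tends to one as $m\to\infty$, uniformly in $n$.

**Arbitrary profiles.** Uniform randomness is a benchmark rather than a description of data. When all coalitions are feasible, a guarantee holds without it.

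Take any nonempty profile of weak orders on $2^M$, and let $\bar s$ be the average of $s$ over the criteria. Let $\mu_{xy}\in[-1,1]$ be the average of $W_{xy}/K^2$. Let $\beta_x$ be the Banzhaf value of $x$ in the Borda game $v(S)=2^{-m}\sum_T\bar s(S,T)$. For one criterion, $\beta$ gives a Borda ranking of [5].

**Proposition 2.** *For every such profile, $\sum_{\{x,y\}\subset M}(\mu_{xy}-\beta_x+\beta_y)^2\le4/3$.*

*Proof.* Use the uniform measure on $2^M$, and put $h(S,T)=\bar s(S,T)-v(S)+v(T)$. This function is antisymmetric and has mean zero in each argument. The three terms of $h(S,T)+h(T,V)+h(V,S)$ are therefore orthogonal. Their sum equals the corresponding sum for $\bar s$, which lies in $[-1,1]$. Hence $\|h\|^2\le1/3$.

Let $\chi_x(S)$ be $1$ if $x\in S$ and $-1$ otherwise. Put $d=\chi_x-\chi_y$ and $q=\chi_x\chi_y$. The uniform distributions on $A_{xy}$ and $A_{yx}$ have densities $1+d-q$ and $1-d-q$, and $\beta_x=2\langle v,\chi_x\rangle$. Thus
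$$\mu_{xy}-\beta_x+\beta_y=\langle h,\ q\otimes d-d\otimes q\rangle .$$
The functions $q\otimes d-d\otimes q$ have squared norm $4$ and are orthogonal for different pairs. Bessel's inequality gives the claim. ∎

So, for every $m$, at most $4/(3\varepsilon^2)$ pairs have a margin of at least $\varepsilon$ that disagrees with the transitive ranking by $\beta$.

## 5 Conclusion

Table 1 collects the limiting probabilities for a triple. For the nontrivial solutions satisfying NT, UCON and INDS, cycles are unavoidable on teams of size $k<m/2$. Their frequency, however, can be made inversely proportional to the number of teams that separate two individuals.

**Table 1. Summary of the results** (NT and INDS throughout, with $n\to\infty$)

| Further assumptions | Domain | Least probability of a cycle or tie |
|---|---|---|
| UCON, not null | symmetric | $G(\theta^*)$, attained by a duel margin |
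| UCON, not null | teams, $k<m/2$ | $G(t/(m-2))$ |
| UCON, LE | symmetric, sizes at most $m/3$ | between $G(c)$ and $G(1/3)$ |
| SCA | symmetric | $G\big((a^2+b^2)/(K^2(2K+1))\big)$ |

We do not know the best constant in Theorem 5, or how the threshold in Theorem 4 changes without UCON.

## Appendix A. Proofs of the theorems

We generate a random order from independent uniform variables $U_S\in[0,1]$, with larger values ranked higher. Norms are $L^2$ norms unless indicated otherwise.

We use the Hoeffding decomposition [11]. A square-integrable function of these variables is an orthogonal sum $f=\sum_Ff_F$. The component $f_F$ depends only on $U_F=(U_S)_{S\in F}$ and has mean zero in each of these variables. Moreover, $\mathbb E[f\mid U_H]=\sum_{F\subseteq H}f_F$. For example,
$$s(S,T)=(2U_S-1)-(2U_T-1)+\kappa(U_S,U_T),\qquad \kappa(u,v)=\operatorname{sgn}(u-v)-2(u-v).\tag{4}$$
Each of the three terms has squared norm $1/3$, and $|\kappa|\le1$.

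Fix distinct $x,y\in M$, and abbreviate $A=A_{xy}$, $B=A_{yx}$ and $\varphi=\varphi_{xy}$. For $z\in M\setminus\{x,y\}$, let
$$\mathcal C_z=\mathcal D_{xy}\cap\mathcal D_{zy}=\{S\in\mathcal D_{xy}:x\in S\iff z\in S\}.$$
Say that $z$ *splits* $F\subseteq\mathcal D_{xy}$ if $F$ meets both $\mathcal C_z$ and its complement. Let $\delta(F)$ be the fraction of the $m-2$ individuals $z$ that split $F$. Then $\delta$ is nondecreasing under inclusion and vanishes on singletons. On pairs,
$$(m-2)\,\delta(S,T)=\begin{cases}m-|S\triangle T|&\text{if }S\in A,\ T\in B,\\ |S\triangle T|&\text{if }S,T\in A\text{ or }S,T\in B.\end{cases}\tag{5}$$

**Lemma 1.** *Every nonzero margin satisfies $\theta(\varphi)\|\varphi\|^2=\sum_F\delta(F)\|\varphi_F\|^2$.*

*Proof.* Properties 1 and 2 of Definition 1 give $\mathbb E\varphi=0$ and
$$\theta(\varphi)\|\varphi\|^2=\|\varphi\|^2-\mathbb E\varphi_{xy}\varphi_{zy}-\mathbb E\varphi_{yx}\varphi_{zx}.$$
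The functions $\varphi_{xy}$ and $\varphi_{zy}$ are independent given $U_{\mathcal C_z}$. Their conditional means agree, because exchanging $x$ and $z$ fixes every member of $\mathcal C_z$. Hence
$$\mathbb E\varphi_{xy}\varphi_{zy}=\|\mathbb E[\varphi\mid U_{\mathcal C_z}]\|^2=\sum_{F\subseteq\mathcal C_z}\|\varphi_F\|^2.$$
In the same way, $\mathbb E\varphi_{yx}\varphi_{zx}$ is the sum over $F\subseteq\mathcal D_{xy}\setminus\mathcal C_z$. The remaining sets $F$ are those split by $z$. Average over $z$. ∎

For real $\theta$, put $Q_\theta(\varphi)=\sum_F(\delta(F)-\theta)\|\varphi_F\|^2$. For a nonzero margin, this equals $(\theta(\varphi)-\theta)\|\varphi\|^2$.

A duel margin has a unique expression $\varphi^w=\sum_{\{S,T\}}w(S,T)s(S,T)$ with $w$ antisymmetric. By (4),
$$3Q_\theta(\varphi^w)=\sum_{\{S,T\}}(\delta(S,T)-\theta)\,w(S,T)^2-\theta\sum_S\Big(\sum_{T\ne S}w(S,T)\Big)^2.\tag{6}$$
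Each $z$ splits $a^2+b^2$ of the pairs in $A\times B$. Therefore
$$\theta(W)=\frac{a^2+b^2}{K^2(2K+1)}\le\frac1{2K+1}.\tag{7}$$

### A.1 Proof of Theorem 1

**Step 1. The margin.** We use the separation argument familiar from the theory of scoring rules [12, 13]. Let $\mathcal L$ be the set of linear orders on $\mathcal D$, and regard profiles of such orders as vectors in $\mathbb N^{\mathcal L}$. Let $\bar\rho$ be $\rho$ with $x$ and $y$ exchanged. By NT, $\rho+\bar\rho$ ties $x$ and $y$. By UCON, adding it to a profile does not change the verdict.

Consequently, for $u=\rho-\rho'\in\mathbb Z^{\mathcal L}$, the verdict at $\rho+\bar\rho'$ depends only on $u$. Code it as $e(u)\in\{1,0,-1\}$. Then $e(-u)=-e(u)$, and $e(u+u')=1$ whenever $e(u)=1$ and $e(u')\ge0$. Since $R$ is neutral and not null, some $u_0$ has $e(u_0)=1$.

The convex hull of $\{u:e(u)=1\}$ omits $0$. Otherwise a rational convex combination, and hence a positive integer combination, of such vectors would vanish. So there is a unit vector $\varphi_{xy}\in\mathbb R^{\mathcal L}$ with $\varphi_{xy}\cdot u\ge0$ whenever $e(u)=1$.

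If $e(u)=0$, applying this to $u_0+ju$ for all $j\in\mathbb Z$ gives $\varphi_{xy}\cdot u=0$. Thus $\varphi_{xy}\cdot u>0$ implies $e(u)=1$. Only one unit vector has this property, since two distinct unit vectors give opposite signs at some integer vector. Uniqueness and NT yield properties 1 and 2. If two orders agree on $\mathcal D_{xy}$, INDS shows that their difference has $e=0$, which yields property 3.

Finally, any margin $\varphi'$ as in the theorem satisfies $\varphi'_{xy}\cdot(\rho-\rho')=\varphi'_{xy}\cdot(\rho+\bar\rho')$. It therefore has the same property and is a positive multiple of $\varphi$.

**Step 2. The limit.** Lemma 1 gives $\theta\in[0,1]$. Rescale so that $\mathbb E\varphi_{xy}^2=1$. Then $\mathbb E\varphi_{xy}\varphi_{zy}=(1-\theta)/2$. For four distinct individuals, $\mathbb E\varphi_{xy}\varphi_{zz'}=0$, because exchanging $z$ and $z'$ reverses its sign.

These are the covariances of the variables in (1). The multivariate central limit theorem gives the stated convergence, since each limiting variable is nonzero almost surely.

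Code verdicts as $f_{xy}\in\{1,0,-1\}$. In a tournament, the indicator that a triple is cyclic is
$$\tfrac14\,(1+f_{xy}f_{yz}+f_{yz}f_{zx}+f_{zx}f_{xy}).\tag{8}$$
Two standard jointly normal variables with correlation $\lambda$ have sign correlation $(2/\pi)\arcsin\lambda$. So (8) has limiting mean $G(\theta)$. ∎

### A.2 Proof of Theorem 2

The key step shows that the first-order components of a function of an order are determined by its second-order components, with control of the norms.

Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. We have $L_1(u)=\sqrt3(2u-1)$ and
$$(u(1-u)L_j')'=-j(j+1)L_j.$$

**Lemma 2.** *There are bounded antisymmetric functions $\kappa_j$ on $[0,1]^2$, for $j\ge1$, with the following properties.*

1. *Each has mean zero in each argument, and $\kappa_1=\sqrt3\,\kappa$.*
2. *They are orthogonal, and $\|\kappa_j\|^2=2/(j(j+1))$.*
3. *If $f$ depends only on the order of a finite family $(U_T)_{T\in\mathcal E}$, then for each $S\in\mathcal E$,*
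$$\mathbb E[f\,L_j(U_S)]=\sum_{T\in\mathcal E\setminus\{S\}}\mathbb E[f\,\kappa_j(U_S,U_T)].$$

*Proof.* Put $g_j=L_j'/(j(j+1))$, and define
$$H_j(u,v)=\tfrac12\operatorname{sgn}(u-v)\,(g_j(u)+g_j(v)),\qquad p_j(u)=\int_0^1H_j(u,v)\,dv,$$
$$\kappa_j(u,v)=H_j(u,v)-p_j(u)+p_j(v).$$
Antisymmetry gives $\int p_j=0$. Together with $g_1=\sqrt3$, this gives property 1.

Let $\Gamma(u)=\int_0^ug_j$. Direct integration gives
$$2\int_0^uH_j(u,v)\,dv=ug_j+\Gamma,\qquad 2p_j=(2u-1)g_j+2\Gamma-\Gamma(1),$$
$$2\int_0^up_j=(2u-1)\Gamma-u\Gamma(1).$$
Combining these,
$$\int_0^u\kappa_j(u,v)\,dv=u(1-u)g_j(u).\tag{9}$$
By property 1, antisymmetry and (9),
$$\langle\kappa_i,\kappa_j\rangle=\langle\kappa_i,H_j\rangle=\iint\kappa_i(u,v)\operatorname{sgn}(u-v)\,g_j(u)\,dv\,du=2\int_0^1u(1-u)g_ig_j\,du .$$
Integration by parts and the Legendre equation give property 2.

For property 3, put $\Psi(u,v)=\int_0^v\kappa_j(u,v')\,dv'$. This function is continuous, is polynomial on each side of the diagonal, and vanishes at $v=0$ and $v=1$. Consider the vector field on $[0,1]^{\mathcal E}$ whose $T$-th coordinate is $\Psi(U_S,U_T)$, including $T=S$.

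Each order of $\mathcal E$ corresponds to a simplex, on which the field is polynomial. The facets of that simplex have the form $U_T=0$, $U_T=1$ or $U_T=U_{T'}$, and the field is tangent to all of them. Its divergence therefore integrates to zero on each simplex. By (9) and the Legendre equation, the divergence is
$$-L_j(U_S)+\sum_{T\ne S}\kappa_j(U_S,U_T).$$
Since $f$ is constant on each simplex, property 3 follows. ∎

We now prove the theorem.

**Case 1. $\mathcal D$ is not complement-free.** Sum $s(S,M\setminus S)$ over all $S\in A$ whose complement is feasible. This is a nonzero duel margin. Its index is zero by (5) and (6).

**Case 2. $\mathcal D$ is complement-free.** By (5), $\delta(F)\ge1/(m-2)$ whenever $|F|\ge2$. Let $\theta_0$ be the least index of a nonzero duel margin. It exists by compactness and is positive by (6). We claim that
$$\delta(F)>\theta_0\quad\text{whenever }|F|\ge2.\tag{10}$$
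If some feasible size lies between $2$ and $m-2$, then $K\ge m-2$, and (7) proves the claim. Otherwise $K=1$, and the only pair has $\delta=1>1/3\ge\theta_0$.

Let $\varphi$ be any nonzero margin, and put
$$w_j(S,T)=\mathbb E[\varphi\,\kappa_j(U_S,U_T)].$$
These weights are antisymmetric. Their construction is linear in $\varphi$ and commutes with relabeling. Carrying it out for every ordered pair $x,y$ therefore gives a duel margin $\varphi^{w_j}$, possibly zero. In particular, $Q_{\theta_0}(\varphi^{w_j})\ge0$.

Lemma 2, with Parseval's identity and Bessel's inequality, gives
$$\|\varphi_{\{S\}}\|^2=\sum_{j\ge1}\Big(\sum_{T\ne S}w_j(S,T)\Big)^2,\qquad \|\varphi_{\{S,T\}}\|^2\ge\sum_{j\ge1}\frac{j(j+1)}2\,w_j(S,T)^2.$$
By (10), we may discard the terms with $|F|\ge3$ and replace $j(j+1)/2$ by $1$. Then (6) yields
$$Q_{\theta_0}(\varphi)\ge3\sum_{j\ge1}Q_{\theta_0}(\varphi^{w_j})\ge0.$$
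Hence $\theta^*(\mathcal D)=\theta_0$.

Suppose that $Q_{\theta_0}(\varphi)=0$. Since (10) is strict, we must have $\varphi_F=0$ for $|F|\ge3$, $w_j=0$ for $j\ge2$, and $\varphi_{\{S,T\}}=w_1(S,T)\kappa_1(U_S,U_T)$. Lemma 2 then gives $\varphi_{\{S\}}=\sum_Tw_1(S,T)L_1(U_S)$. By (4), $\varphi=\sqrt3\,\varphi^{w_1}$ is a duel margin. ∎

### A.3 Proof of Theorem 3

The left side of (2) increases from $0$ to $\infty$ on $(0,m-2k)$, so $t$ exists and is unique. Put $\theta=t/(m-2)$.

Fix $S\in A$. The product of binomial coefficients in (2) counts the $T\in B$ with $|S\cap T|=j$. For these, $(m-2)\delta(S,T)=m-2k+2j$. Thus (2) says
$$\sum_{T\in B}\frac1{\delta(S,T)-\theta}=\frac1{2\theta}.\tag{11}$$

The domain is complement-free, so by Theorem 2 it suffices to consider duel margins. Any two members of $A$ are exchanged by a permutation fixing $x$ and $y$. Invariance and antisymmetry therefore force $w=0$ within $A$, and likewise within $B$.

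On $A\times B$, invariance makes $w$ a function of $|S\cap T|$. All its row and column sums have a common value $r$. Formula (6) becomes
$$3Q_\theta(\varphi^w)=K\Big(\sum_{T\in B}(\delta(S,T)-\theta)\,w(S,T)^2-2\theta r^2\Big).$$
By (11) and the Cauchy–Schwarz inequality, this is nonnegative. It vanishes exactly when $w$ is proportional to $1/(\delta-\theta)$.

Finally, substituting $(m-2k)/(m-2)\le\delta(S,T)\le1$ into (11) gives (3). ∎

### A.4 Proof of Theorem 4

**Lemma 3.** *As $m\to\infty$, the tournament (1) is acyclic with probability $\exp(-\binom m3G(\theta))+o(1)$, uniformly in $\theta\in[0,1]$.*

*Proof.* A tournament is acyclic exactly when it has no cyclic triple. It suffices to treat sequences along which $\mu=\binom m3G(\theta)$ converges in $[0,\infty]$.

Suppose first that $\mu$ is bounded, so that $\theta=O(m^{-3})$. Whether a triple is cyclic is independent of the tournament on the other vertices. The Chen–Stein bound [14, Theorem 1] therefore gives
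$$|\Pr(\text{no cyclic triple})-e^{-\mu}|\le b_1+b_2.$$
Here $b_1$ sums the products of the two cycle probabilities over ordered pairs of intersecting triples. The term $b_2$ sums the probabilities that both are cyclic over such pairs of distinct triples. Clearly $b_1=O(m^5\theta^2)$.

If $x,y,z$ form a cycle, the three differences of $\xi$ around it sum to zero. By (1), each is then at most $C\sqrt\theta\,(|\eta_{xy}|+|\eta_{yz}|+|\eta_{zx}|)$ in absolute value. Condition on the $\eta$'s and on one $\xi$, and use the bounded normal density. This shows that two intersecting triples spanning $\ell\in\{4,5\}$ vertices are both cyclic with probability $O(\theta^{(\ell-1)/2})$. Hence
$$b_1+b_2=O(m^4\theta^{3/2}+m^5\theta^2)=o(1).$$

Now suppose that $\mu\to\infty$. After passing to a subsequence, either $\theta$ is bounded away from zero or $\theta\to0$. In the first case, one of $\lfloor m/3\rfloor$ disjoint triples is cyclic with probability tending to one. In the second, fix $\mu_0>0$ and restrict to $m'\le m$ vertices with $\binom{m'}3G(\theta)\to\mu_0$. The bounded case shows that the probability of acyclicity is at most $e^{-\mu_0}+o(1)$. Let $\mu_0\to\infty$. ∎

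Theorem 1 and Lemma 3 give
$$p(m,k)=\exp\Big(-\binom m3G(\theta^*)\Big)+o(1).$$
For $k=1$, we have $\theta^*=1/3$. For fixed $k\ge2$, (3) gives $\theta^*\sim(k-1)!/(2m^{k-1})$, and so
$$\binom m3G(\theta^*)\sim\frac{\sqrt3\,(k-1)!}{24\pi}\,m^{4-k}.$$
This gives the three limits. By (3) and (7), $\theta(W)/\theta^*\to1$, so the rank-sum rule attains them. ∎

### A.5 Proof of Theorem 5

The *word* of an order on $A\cup B$ records which positions belong to $A$ and which to $B$. For a function $\psi$ of $U_{A\cup B}$, define
$$v_A=\operatorname{Var}\mathbb E[\psi\mid U_A],\qquad v_B=\operatorname{Var}\mathbb E[\psi\mid U_B],\qquad \operatorname{mix}(\psi)=\operatorname{Var}\psi-v_A-v_B .$$
Thus $\operatorname{mix}(\psi)$ is the total squared norm of the components meeting both $A$ and $B$. It is also the squared distance from $\psi$ to the functions of the form $f(U_A)+g(U_B)$.

A word is determined by the numbers $N_0,\dots,N_K$ of members of $A$ in the gaps formed by $B$, with gap $0$ at the top. If $\psi$ is a function of the word, let $\psi^A$ be its orthogonal projection on the affine functions of these numbers. Define $\psi^B$ by exchanging $A$ and $B$.

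**Lemma 4.** *If $\psi$ is a function of the word, then*
$$v_B\le\frac K{2K+1}\operatorname{Var}\psi-\frac16\|\psi-\psi^A\|^2,\tag{12}$$
*and the same holds with $A$ and $B$ exchanged. Moreover,*
$$\operatorname{Var}\mathbb E[\psi\mid U_{\mathcal C_z}]\le\frac bK\,v_A+\frac aK\,v_B+\frac{ab}{K^2}\operatorname{mix}(\psi).\tag{13}$$

*Proof.* For (12), we recall the Dirichlet–multinomial eigenvalue calculation (see [15]). Given $U_B$, the vector $N=(N_j)$ is multinomial, with the gap lengths as cell probabilities. Given $N$, the gap lengths are Dirichlet with parameters $N_j+1$.

Consider the self-adjoint operator $\psi\mapsto\mathbb E[\mathbb E[\psi\mid U_B]\mid N]$. If $\sum_jr_j=d\le K$, it sends $\prod_jN_j(N_j-1)\cdots(N_j-r_j+1)$ to
$$\lambda_d\prod_j(N_j+1)\cdots(N_j+r_j),\qquad \lambda_d=\prod_{i=0}^{d-1}\frac{K-i}{2K+1+i}.$$
It therefore acts as $\lambda_d$ on the polynomials of degree $d$ that are orthogonal to all lower degrees. Every function of $N$ is a polynomial of degree at most $K$. The $\lambda_d$ decrease, with $\lambda_1=K/(2K+1)$ and $\lambda_1-\lambda_2\ge\lambda_1/2\ge1/6$. This proves (12).

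For (13), note that $\|\psi_F\|$ depends only on $|F\cap A|$ and $|F\cap B|$. The family $\mathcal C_z$ has $b$ members in $A$ and $a$ members in $B$. Among nonempty sets of a given type, the fraction contained in $\mathcal C_z$ is at most $b/K$ for subsets of $A$, at most $a/K$ for subsets of $B$, and at most $ab/K^2$ otherwise. ∎

**Lemma 5.** *Let $\psi$ be a function of the word that is nonnegative when the top coalition lies in $A$ and nonpositive otherwise. Then $\|\psi\|^2\le C\operatorname{mix}(\psi)$ for an absolute constant $C$.*

*Proof.* Put $\epsilon^2=\operatorname{mix}(\psi)$. Write $\approx$ for equality up to an $L^2$ error of at most an absolute constant times $\epsilon$. Adding the two forms of (12) gives
$$\psi\approx\psi^A,\qquad\psi\approx\psi^B,\qquad\operatorname{Var}\psi\le(2K+1)\epsilon^2.$$

Write $\psi^A=\text{const}+\sum_{S\in A}\gamma_{\operatorname{gap}(S)}$ with $\sum_{j=0}^K\gamma_j=0$. Each $\operatorname{gap}(S)$ is uniform on $\{0,\dots,K\}$. The summands are independent and identically distributed given $U_B$, so their covariances are nonnegative. Hence
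$$\mathbb E\gamma_{\operatorname{gap}(S)}^2\le\operatorname{Var}(\psi^A)/K\le3\epsilon^2.$$

Let $\omega$ be a uniformly random order on $A\cup B$, and fix $S\in A$ and $T\in B$. Let $\omega^S$ result from moving $S$ to the top, and let $\omega^{ST}=(\omega^S)^T$. The words of $\omega^S,\omega^T,\omega^{ST},\omega^{TS}$ are each uniform conditional on an event of probability at least $1/4$. So the approximations of $\psi$ by $\psi^A$ and $\psi^B$ remain valid at these orders.

Moving $S$ to the top changes $\psi^A$ by $\gamma_0-\gamma_{\operatorname{gap}(S)}$. We have $\gamma_{\operatorname{gap}(S)}\approx0$ at $\omega$. The same holds at $\omega^T$, where the gap is uniform on $\{1,\dots,K\}$. Therefore
$$\psi(\omega^S)\approx\psi(\omega)+\gamma_0,\qquad\psi(\omega^{TS})\approx\psi(\omega^T)+\gamma_0.$$
Using $\psi^B$ in the same way gives a constant $\gamma_0'$ with
$$\psi(\omega^T)\approx\psi(\omega)+\gamma_0',\qquad\psi(\omega^{ST})\approx\psi(\omega^S)+\gamma_0'.$$

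Thus $\psi(\omega)+\gamma_0+\gamma_0'$ approximates both $\psi(\omega^{TS})\ge0$ and $\psi(\omega^{ST})\le0$. It follows that $\psi+\gamma_0+\gamma_0'\approx0$. Each of the events $\psi\ge0$ and $\psi\le0$ has probability at least $1/2$, so $\gamma_0+\gamma_0'\approx0$ as well. Hence $\psi\approx0$. ∎

Now let $R$ be as in the theorem. By LE it is not null, and its margin $\varphi$ has the sign property of Lemma 5.

**Case 1. All sizes are at most $m/3$.** By (5), $\delta(F)\ge1/3$ whenever $F$ meets both $A$ and $B$. Lemma 1 gives $\theta(R)\|\varphi\|^2\ge\operatorname{mix}(\varphi)/3$.

Condition on the order within $A$ and the order within $B$. These orders are independent of the two lists of sorted values. Under the conditioning, $\varphi$ becomes a function $\psi$ of the word with the same sign property. Any function $f(U_A)+g(U_B)$ becomes a sum of functions of the two sorted lists. Averaging over the two orders gives
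$$\operatorname{mix}(\varphi)\ge\mathbb E\operatorname{mix}(\psi)\ge\mathbb E\|\psi\|^2/C=\|\varphi\|^2/C.$$
Hence $\theta(R)\ge1/(3C)$.

**Case 2. $R$ satisfies SCA.** The argument for property 3 in Section A.1 shows that $\varphi$ is a function of the word. Exchanging $x$ and $y$ gives $v_A=v_B$. By (13),
$$\mathbb E\varphi_{xy}\varphi_{zy}\le v_A+\tfrac14\operatorname{mix}(\varphi)=\tfrac12\|\varphi\|^2-\tfrac14\operatorname{mix}(\varphi).$$
Lemma 5 then gives $\theta(R)\ge1/(2C)$.

The last assertion of the theorem follows because disjoint triples are independent in (1). ∎

### A.6 Proof of Theorem 6

We use the following form of Majority Is Stablest [8, Theorem 4.4]. Fix a finite probability space $\Omega$ and $\lambda\in[0,1)$. Let $f_n:\Omega^n\to[-1,1]$ have mean zero and Hoeffding components $f_{n,J}$, for $J\subseteq\{1,\dots,n\}$. If $\max_i\sum_{J\ni i}\|f_{n,J}\|^2\to0$, then
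$$\limsup_{n\to\infty}\sum_J\lambda^{|J|}\|f_{n,J}\|^2\le\frac2\pi\arcsin\lambda.\tag{14}$$

For functions symmetric in their arguments, the influence condition can be omitted. Indeed, take $\sqrt\lambda<\gamma<1$. The smoothed function $\sum_J\gamma^{|J|}f_{n,J}$ is an average of values of $f_n$, so it takes values in $[-1,1]$. By symmetry, its influences are at most $n^{-1}\max_dd\gamma^{2d}$. Apply (14) to it with parameter $\lambda/\gamma^2$, and let $\gamma\to1$.

Let $\Omega$ be the set of words, with the uniform measure, and let $\omega_{xy}$ be the word of a random order for the pair $x,y$. By INDS and SCA, the verdict $f_{xy}$ is a function $f_n$ of the $n$ words for this pair. It is symmetric because profiles are multisets. By NT, the same function serves all ordered pairs, and it has mean zero.

Define an operator $\mathcal T$ on $L^2(\Omega)$ by
$$\langle\psi,\mathcal T\psi'\rangle=\mathbb E[\psi(\omega_{xy})\psi'(\omega_{zy})].$$
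As in Lemma 1, the right side is the inner product of $\mathbb E[\psi(\omega_{xy})\mid U_{\mathcal C_z}]$ and $\mathbb E[\psi'(\omega_{xy})\mid U_{\mathcal C_z}]$. So $\mathcal T$ is self-adjoint and positive semidefinite, and it fixes constants.

Let $\psi$ have mean zero and norm one. After substituting $\operatorname{mix}(\psi)=1-v_A-v_B$, the right side of (13) is nondecreasing in $v_A$ and $v_B$. Both are at most $K/(2K+1)$ by (12). Hence
$$\langle\psi,\mathcal T\psi\rangle\le\lambda:=\frac{K+ab/K^2}{2K+1}=\frac{1-\theta(W)}2 .$$
The criteria are independent, so expansion in an eigenbasis of $\mathcal T$ gives
$$\mathbb Ef_{xy}f_{zy}=\langle f_n,\mathcal T^{\otimes n}f_n\rangle\le\sum_J\lambda^{|J|}\|f_{n,J}\|^2 .$$

Following Kalai [7], we take the expectation of (8). That expression vanishes when the triple is strictly and linearly ordered, and is at most one otherwise. The probability of a cycle or a tie is thus at least $(1-3\,\mathbb Ef_{xy}f_{zy})/4$. By (14), its lower limit is at least $G(\theta(W))$. Theorem 1 and (7) show that the rank-sum rule attains this value. ∎

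### A.7 Proof of Proposition 1

Fix a triple $x,y,z$. Let $Y_x$ be the sum of $2U_S-1$ over all criteria and all coalitions with $S\cap\{x,y,z\}=\{x\}$, minus the same sum over those with intersection $\{y,z\}$. Define $Y_y$ and $Y_z$ analogously.

These three variables are independent, and any two together have at least $2nK$ summands. So two of them have at least $nK$ summands each, and their densities are $O((nK)^{-1/2})$.

In each criterion, $|A_{xy}|=|A_{yx}|$. By (4), twice the total rank-sum score is $Y_x-Y_y+E_{xy}$. Here $E_{xy}$ is a sum of $n$ independent centered terms of the form
$$\frac1{|A_{xy}|}\sum_{S\in A_{xy}}\sum_{T\in A_{yx}}\kappa(U_S,U_T).$$

Fix an even $p\ge2$ and expand the $p$-th moment of such a term. A product contributes only if each coalition in it occurs at least twice. There are $O_p(|A_{xy}|^p)$ such products, so the moment is $O_p(1)$. The Marcinkiewicz–Zygmund inequality, $\|\sum_iZ_i\|_p\le C_p(\sum_i\|Z_i\|_p^2)^{1/2}$ for independent centered $Z_i$, now gives $\|E_{xy}\|_p=O_p(\sqrt n)$.

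If the triple violates transitivity, all three scores are nonnegative along some cyclic orientation. If also the three errors are at most $\tau\sqrt n$ in absolute value, then $Y_x,Y_y,Y_z$ lie within $2\tau\sqrt n$ of one another. The probability of a violation is therefore
$$O(\tau^2/K)+O_p(\tau^{-p}).$$
Taking $\tau=K^{1/(p+2)}$ makes this $O_p(K^{-p/(p+2)})$. Choose $p$ large and sum over the triples. ∎

## Appendix B. Need for the axioms

The following examples show why the lower bounds need these assumptions.

- **NT.** A fixed linear order on $X$ satisfies UCON, INDS and SCA, and has no cycles or ties.
- **INDS.** Rank individuals by the total Borda score of their coalitions over all criteria. This satisfies NT, UCON and SCA and is always transitive. On a symmetric domain, its probability of a tie vanishes as $n\to\infty$.
- **Non-nullity.** The solution that ties everyone satisfies NT, UCON and INDS and has no strict cycles.
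- **SCA in Theorem 6.** On $2^M$, the margin from Case 1 of Section A.2 has index zero. Its solution satisfies NT and INDS and falls below the bound of Theorem 6.
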